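# A Short Convergence Proof for the Projected Newton Method for $l_p$ Norm Location Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the global convergence theorem of Calamai and Conn for their projected Newton method for $l_p$ norm location problems, $1<p<\infty$. We assume linearly independent active sets, a strong minimizer, sufficiently small descent parameters, and Newton matrices that are kept uniformly positive definite. The method switches between steps according to the size of the projected gradient, as in the original proof. The variant that tests the length of the Newton step is also covered when the Newton matrices are bounded.

The proof shows first that the tolerances are reduced only finitely often. As a result, nonoptimal stationary points need no analysis.

Under the same assumptions the final rate is quadratic, except possibly for $2<p<3$, where the order is at least $p-1$. An example shows that this exception, which the original rate theorem omits, is necessary.

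**Key Words:** multifacility location problem, nonsmooth optimization, active sets, Newton's method, global convergence

## 1. Introduction.

The minisum location problem asks for positions $x_1,\dots,x_n\in\mathbb R^2$ of new facilities that minimize

$$f(x)=\sum_{1\le j<k\le n}v_{jk}\|x_j-x_k\|_p+\sum_{j=1}^n\sum_{i=1}^m w_{ji}\|x_j-y_i\|_p, \tag{P1}$$

where the $y_i$ are existing facilities, the weights are nonnegative and $1<p<\infty$.

Calamai and Conn [4] solve P1 by freezing the terms that are nearly zero and applying Newton's method to the others. Their main result, Theorem 8.1, gives global convergence, and their Theorem 8.2 gives the rate. (We refer throughout to the 1985 report.) Their analysis adapts that of Coleman and Conn [5,6], and we know of no other proof for this method.

Related methods are analyzed by Overton [13], Bongartz, Calamai and Conn [2], and Görner and Kanzow [8]. Newton steps on active manifolds or faces are studied more generally by Lewis and Wylie [10], Bareilles, Iutzeler and Malick [1], and Nghia, Vo and Vu [11]. These three papers are either local or obtain global convergence from proximal gradient steps.

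The proof in [4] expands $f$ to second order along the final step, studies the method near every nonoptimal stationary point, and makes separate subsequence arguments according to whether the tolerances tend to zero. Here we use two facts about the minimizer instead:

- A point that nearly satisfies the optimality conditions is near the minimizer and has the correct active set.
- From such a point the Newton step removes almost all of the excess in $f$, so it is accepted.

It follows that small tolerances are never reduced, and the line searches need only be examined with the tolerances fixed.

The statement in [4] leaves some definitions and parameters open, and §2 and §3 say how we fix them. The proof is in §4. It is complete there if $p\ge2$, or if the Newton matrices are bounded, as is assumed in Lemma 8.1 of [4]. One further lemma, in §5, removes that bound for $p<2$. No result of [4] is used.

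Several of the ideas are borrowed. Examining the iterations at which a tolerance is halved is familiar from Zoutendijk [17] and Polak [14]. Lemma 4.2 is an identification argument of the kind given by Burke and Moré [3] and Hare and Lewis [9]. Deducing the acceptance of a step from its fast convergence follows Facchinei [7]. The basic line search argument is Wolfe's [16], the rate estimate is classical [12], and inequality (5.2) is modeled on one from the analysis of affine scaling [15].

## 2. Problem Formulation and Strong Minimizers.

After absorbing the weights we have

$$f=\sum_{l\in M}f_l,\qquad f_l(x)=\|r_l(x)\|_p,\qquad r_l(x)=A_l^Tx-b_l\in\mathbb R^2 .$$

Let $M_\varepsilon(x)=\{l\mid f_l(x)\le\varepsilon\}$ and $1/p+1/q=1$. Norms without a subscript are Euclidean, and $c,C$ are positive constants that may change from line to line. The one-sided directional derivative $f'(x;d)$ is called the *slope* along $d$.

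The gradient $w=w(r)$ of $\|r\|_p$ at $r\ne0$ satisfies

$$\|w\|_q=1,\qquad w^Tr=\|r\|_p. \tag{2.1}$$

It is continuous and homogeneous of degree zero, so it is uniformly continuous outside any neighborhood of the origin. Similarly, each $u\neq0$ has a dual vector $\tilde u$, continuous in $u$, with $\|\tilde u\|_p=1$ and $u^T\tilde u=\|u\|_q$. The Hessian of the norm is

$$(p-1)\left\{\|r\|_p^{1-p}\operatorname{diag}(|r_i|^{p-2})-\|r\|_p^{-1}ww^T\right\}, \tag{2.2}$$

where for $p<2$ both components $r_i$ must be nonzero.

Call $S\subseteq M$ *independent* if the matrix $[A_l]_{l\in S}$ has full column rank. For an independent $S\supseteq M_0(x)$, put $\varphi=\sum_{l\notin S}f_l$ and $g=\nabla\varphi$. Let the columns of $Z$ be an orthonormal basis of $\{h\mid A_l^Th=0\ \ \forall l\in S\}$. The *Lagrange vectors* $u_l=u_l(x)$ are defined by

$$g=\sum_{l\in S}A_lu_l+ZZ^Tg. \tag{2.3}$$

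The *projected Hessian* $H(x)$ is the sum of $Z^T\nabla^2f_l(x)Z$ over those $l\notin S$ with $A_l^TZ\ne0$. Only these terms contribute to $Z^Tg$. We say that $H(x)$ exists if each of them is twice differentiable at $x$. In that case they are $C^2$ near $x$, by (2.2).

A minimizer $x^*$ is *strong* if $M^*=M_0(x^*)$ is independent and, for $S=M^*$, every $\|u_l(x^*)\|_q<1$ and $H(x^*)$ exists and is positive definite. The term is not defined in [4]; these are the properties of $x^*$ used in Lemma 8.1 there.

## 3. The Algorithm and the Line Search.

Fix $0<\mu<\eta<1$. A line search along a descent direction $d$ returns $x^{k+1}=x^k+\lambda d$, $\lambda>0$, with

$$f(x^{k+1})\le f(x^k)+\mu\lambda f'(x^k;d), \tag{3.1}$$

$$f'(x^{k+1};d)\ge\eta f'(x^k;d). \tag{3.2}$$

Both conditions follow from the termination tests (7.2) and (7.3) of [4].

The algorithm has positive tolerances $\varepsilon_k,\Psi_k$ and positive descent parameters $\delta_0,\theta$. We work in exact arithmetic. Iteration $k$ performs step 1 and exactly one of steps 2 to 5.

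**MINIMIZATION ALGORITHM**

(1) Put $x=x^k$ and let $S=S_k=M_{\varepsilon_k}(x)$ be the *active set*. Compute $h=-ZB_k^{-1}Z^Tg$, with $B_k$ as described below. Compute the least-norm solution $v$ of $r_l(x+v)=0$, $l\in S$.

(2) [*Subspace step*] If $\|Z^Tg\|>\Psi_k$ and the previous iteration was not a full step, search along $h$.

(3) [*Dropping step*] Otherwise, if $\|u_j\|_q>1+\theta$ for some $j\in S$, search along the least-norm solution $d$ of
$$A_j^Td=-\tilde u_j,\qquad A_l^Td=0\quad\forall l\in S-\{j\}.$$

(4) [*Full step*] Otherwise, if every $\|u_l\|_q\le1$, stop when $h=v=0$, and set $x^{k+1}=x+h+v$ when

$$f(x)-f(x+h+v)>\delta_0\Big\{\|Z^Tg\|^2+\sum_{l\in S}f_l(x)(1-\|u_l\|_q)\Big\}. \tag{3.3}$$

(5) [*Reduction*] In every remaining case, halve both tolerances and take any $x^{k+1}$ with $f(x^{k+1})\le f(x)$.

The values $f(x^k)$ never increase. If the algorithm stops then $0\in\partial f(x)$, so we consider infinite runs. A subspace step leaves the active residuals unchanged, and a full step makes them zero. The dropping direction satisfies $Z^Td=0$, so (2.3) gives

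$$f'(x;d)\le g^Td+\|A_j^Td\|_p=1-\|u_j\|_q<-\theta. \tag{3.4}$$

The following points relate this description to [4].

(a) *The Newton matrix.* In [4, §9f] the projected Hessian is modified unless it is sufficiently positive definite. Accordingly we take $B_k=H(x^k)+D_k$, where the $D_k$ are symmetric and bounded and the eigenvalues of $B_k$ are at least some $\Lambda>0$. We require $D_k=0$ when $S_k=M^*$ and $x^k$ is in a fixed neighborhood of $x^*$. As in [4], an iteration is defined only if $H(x^k)$ exists.

(b) *The switching test.* The proof of Theorem 8.1 in [4] tests the projected gradient, as step 2 does. The listing in [4, §6] tests $\|h\|>\Psi_k$ instead. We call this the *step-length variant*.

(c) *The dropping step.* Our $\theta$ is the ratio $\delta/\rho$ of [4], whose proof also chooses $\delta$ small. This is unavoidable, since with a large $\theta$ the method can remain at a nonoptimal stationary point. The component of $d$ in the range of $Z$ is left open in [4], and we take it to be zero.

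## 4. Convergence Properties.

Throughout, $x^*$ is a strong minimizer and $f^*=f(x^*)$.

**Global Convergence**

Our first lemma shows that, with the correct active set, the full step is accepted near $x^*$.

**Lemma 4.1.** *If we assume that $S=M^*$ and that $h$ is computed with $H(x)$, then there are a neighborhood $U_0$ of $x^*$ and a number $\bar\delta>0$ such that, for $x\in U_0-\{x^*\}$ and $\delta_0\le\bar\delta$,*

(1) *$f(x)>f^*$,*

(2) *$\|u_l(x)\|_q<1$ for all $l\in S$, and*

(3) *condition (3.3) holds.*

**Proof.** Conclusion 2 follows from continuity. Let $L=x^*+\mathit{Range}(Z)$, so that $y=x+v$ is the orthogonal projection of $x$ onto $L$. Put

$$a=\|y-x^*\|,\qquad b=\sum_{l\in S}f_l(x).$$

Then $\|v\|=O(b)$. All estimates below are for $x\to x^*$.

*Part 1* [The excess before the step.]

Near $x^*$ the restriction of $f$ to $L$ is $C^2$, with zero gradient and positive definite Hessian at $x^*$. Hence

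$$c\|z-x^*\|^2\le f(z)-f^*\le C\|z-x^*\|^2\qquad\text{for } z\in L\text{ near }x^*. \tag{4.1}$$

By the convexity of $\varphi$, equation (2.3) at $y$, and Hölder's inequality,

$$f(x)-f(y)\ge g(y)^T(x-y)+b=\sum_{l\in S}\{u_l(y)^Tr_l(x)+f_l(x)\}\ge cb.$$

Thus $f(x)-f^*\ge c(a^2+b)$, which gives conclusion 1.

*Part 2* [The excess after the step.]

The function $Z^Tg$ is $C^1$ near $x^*$ and vanishes at $x^*$, so

$$Z^Tg(x)=H(x^*)Z^T(y-x^*)+o(a)+O(b). \tag{4.2}$$

Since $H(x)\to H(x^*)$, this gives $y+h-x^*=o(a)+O(b)$. The point $y+h$ is in $L$, so (4.1) yields $f(y+h)-f^*=o(a^2+b)$.

The left side of (3.3) is therefore at least $(c-o(1))(a^2+b)$. By (4.2) the right side is at most $\delta_0C(a^2+b)$. We may take $\bar\delta=c/(2C)$. ▪

By conclusion 1 and convexity, $x^*$ is the only minimizer. In particular no $d\ne0$ has $A_l^Td=0$ for all $l\in M$, and so $f(x)\ge c\|x\|-C$. The compact sets $\{f\le f^*+t\}$ therefore shrink to $x^*$ as $t\downarrow0$.

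The next lemma shows that approximate optimality conditions determine the active set.

**Lemma 4.2.** *For every neighborhood $U$ of $x^*$ there is a $\tau>0$ with the following property. If $S\supseteq M_0(x)$ is independent and*

$$\|Z^Tg(x)\|\le\tau,\qquad f_l(x)\le\tau,\quad\|u_l(x)\|_q\le1+\tau\quad\forall l\in S,$$

*then $x\in U$ and $S=M^*$.*

**Proof.** Otherwise there is a sequence of counterexamples with $\tau\to0$ and a common set $S$. Put $w_l=-u_l(x)$ for $l\in S$ and $w_l=w(r_l(x))$ for $l\notin S$. By (2.3), $\sum_{l\in M}A_lw_l=ZZ^Tg$, which has norm at most $\tau$. By (2.1) and Hölder's inequality,

$$f(x)=\sum_{l\in M}w_l^Tr_l(x)+O(\tau)\le(1+\tau)f^*+\tau\|x-x^*\|+O(\tau).$$

Since $f$ grows linearly, the points $x$ are bounded. Hence $f(x)\to f^*$, so $x\to x^*$ and $S\subseteq M^*$.

It follows that

$$\sum_{l\in M^*}A_lw_l\ \to\ -\sum_{l\notin M^*}\nabla f_l(x^*)=-\sum_{l\in M^*}A_lu_l^*,$$

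where the $u_l^*$ are the Lagrange vectors at $x^*$. By independence, $w_l\to-u_l^*$ for each $l\in M^*$. Now $\|u_l^*\|_q<1$, whereas $\|w_l\|_q=1$ for $l\notin S$. Thus $S=M^*$, and eventually $x\in U$, a contradiction. ▪

The next two lemmas concern runs with finitely many reductions, so that eventually $\varepsilon_k=\varepsilon$ and $\Psi_k=\Psi$. Both use the following observation.

Suppose that infinitely many line searches use bounded directions $d^k$ with slopes at most $-\kappa<0$. By (3.1), these steps satisfy

$$\|x^{k+1}-x^k\|\le C\{f(x^k)-f(x^{k+1})\}, \tag{4.3}$$

so their lengths are summable. By (3.2), the slope of $f$ rises by at least $(1-\eta)\kappa$ during each of them. A term whose value stays away from zero contributes only $o(1)$ to this rise, by uniform continuity of its gradient. *Hence the active terms eventually contribute at least $(1-\eta)\kappa/2$.*

**Lemma 4.3.** *If there are finitely many reductions and the $B_k$ are bounded, then there are finitely many subspace steps.*

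**Proof.** The directions $h$ are bounded. In a subspace step the slope is $g^Th\le-\Psi^2/\|B_k\|$, and in the step-length variant it is at most $-\Lambda\Psi^2$. The active terms are constant along $h$, so the observation excludes infinitely many such steps. ▪

A dropping step needs more care, because it may end at the kink of the dropped term after an arbitrarily small decrease in $f$.

**Lemma 4.4.** *If there are finitely many reductions, then*

(1) *the dropping steps satisfy (4.3),*

(2) *from some iteration on, $S_k$ is constant and a full step is followed only by full steps, and*

(3) *if $g(x^k)$ converges, there are finitely many dropping steps.*

**Proof.**

*Part 1.* The dropping directions are bounded, because there are finitely many active sets. Now use (3.1) and (3.4).

*Part 2.* Only the dropped index $j$ has an active residual that moves. By the observation, every sufficiently late dropping step satisfies

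$$f_j'(x^{k+1};d^k)\ge f_j'(x^k;d^k)+(1-\eta)\theta/2. \tag{4.4}$$

This requires $f_j(x^k)\ne0$, since a norm is linear along a ray from the origin. If there are infinitely many such steps, it also requires $f_j(x^k)\to0$ along them, so eventually $j$ is still active after the step.

Thus from some iteration on no index leaves $S_k$, and $S_k$ becomes constant. A full step then makes all active residuals zero, so it cannot be followed by a dropping step. By step 2 it cannot be followed by a subspace step.

*Part 3.* Suppose that $j$ is dropped at iterations $k_1<k_2<\cdots$. Since $g(x^k)$ converges, $u_j$ has a nonzero limit and the directions $d^{k_i}$ converge. By Part 2 there are no late full steps, so for large $i$ the residual $r_j$ is the same at $x^{k_i+1}$ and $x^{k_{i+1}}$.

The slope $f_j'(x;d)$ depends on $x$ only through $r_j(x)$, and is Lipschitz in $d$ uniformly in $x$. By (4.4), the numbers $s_i=f_j'(x^{k_i};d^{k_i})$ therefore satisfy

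$$s_{i+1}\ge s_i+(1-\eta)\theta/2-o(1).$$

This is impossible, because $|s_i|\le\|\tilde u_j\|_p=1$. ▪

We can now prove Theorem 8.1 of [4].

**Theorem 4.1.** *Let $1<p<\infty$. If we assume that*

(1) *$\{x^k\}$ is an infinite sequence generated by the algorithm of §3, with $B_k$ as in §3(a), from any starting point,*

(2) *every $S_k$ is independent,*

(3) *the line searches satisfy (3.1) and (3.2), and*

(4) *$f$ has a strong minimizer $x^*$,*

*then, for all sufficiently small $\delta_0$ and $\theta$,*

(1) *there are finitely many reductions, so $\varepsilon_k\not\to0$,*

(2) *$x^k\to x^*$, and*

(3) *for all large $k$, iteration $k$ is a full step and $S_k=M^*$.*

*The bounds on $\delta_0$ and $\theta$ do not depend on the starting point. The same conclusions hold for the step-length variant if the $B_k$ are bounded.*

**Proof.** Choose $t>0$ so that $U=\{f\le f^*+t\}$ lies in $U_0$ and in the neighborhood of §3(a), and so that $f_l>0$ on $U$ for all $l\notin M^*$. Take $\tau$ from Lemma 4.2, and let $\delta_0\le\bar\delta$ and $\theta\le\tau$.

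*Part 1* [There are finitely many reductions.]

Otherwise, take a reduction at an iteration $k$ so late that $\varepsilon_k,\Psi_k\le\tau$ and $f_l>\varepsilon_k$ on $U$ for all $l\notin M^*$. For the variant, require also that $\Psi_k\sup_i\|B_i\|\le\tau$.

Let $i\le k$ be the least index such that iterations $i,\dots,k-1$ are all full steps; possibly $i=k$. Iteration $i$ has the same tolerances as iteration $k$. It does not follow a full step, and it is neither a subspace step nor a dropping step. Hence Lemma 4.2 applies, giving $x^i\in U$ and $S_i=M^*$.

Since $f$ does not increase, $x^k\in U$, and so $S_k\subseteq M^*$. Full steps remove no active index, so $S_k=M^*$. By Lemma 4.1, iteration $k$ either stops or is a full step, a contradiction.

*Part 2* [All late iterations are full steps.]

If $p\ge2$, then Part 1 and (2.2) show that the $B_k$ are bounded. Whenever they are bounded, Lemma 4.3 shows that there are finitely many subspace steps. Lemma 5.1 shows this in the remaining case.

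Suppose there were infinitely many dropping steps. By Lemma 4.4(2), all late iterations would be dropping steps with the same active set. By Lemma 4.4(1), $x^k$ would converge. So would $g(x^k)$, because the inactive terms exceed $\varepsilon$. This contradicts Lemma 4.4(3).

*Part 3* [The iterates converge.]

For large $k$ the active set is constant, its residuals vanish, and every $\|u_l\|_q\le1$. Summing (3.3) shows that $Z^Tg(x^k)\to0$. Lemma 4.2, applied to arbitrarily small neighborhoods, gives $x^k\to x^*$ and $S_k=M^*$. ▪

For $p\ge2$ we have $\|B_k\|\le C(1+1/\varepsilon_k)$. In Part 1 the test $\|h\|\le\Psi_k$ then gives $\|Z^Tg\|\le C\Psi_1/\varepsilon_1+o(1)$. So for $p\ge 2$ the variant needs no bound on $B_k$ if $\Psi_1/\varepsilon_1$ is sufficiently small. We make no claim about the variant when neither condition holds.

**Asymptotic Convergence Rate**

Call $x^*$ *exceptional* if $2<p<3$ and some residual that enters $H$ has a zero component at $x^*$. The following theorem is Theorem 8.2 of [4], corrected for this case.

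**Theorem 4.2.** *If we assume that*

(1) *$x^k\to x^*$, a strong minimizer, and*

(2) *for large $k$, $x^{k+1}=x^k+h+v$ with $S_k=M^*$ and $B_k=H(x^k)$,*

*then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{1+\alpha})$, where $\alpha=p-2$ if $x^*$ is exceptional and $\alpha=1$ otherwise.*

**Proof.** After one such step, $x^k=x^*+Ze_k$ for some vector $e_k$, and $v=0$. Since $Z^Tg(x^*)=0$,

$$e_{k+1}=H(x^k)^{-1}\int_0^1\{H(x^k)-H(x^*+sZe_k)\}e_k\,ds .$$

Near $x^*$ the matrix $H^{-1}$ is bounded, and by (2.2) $H$ is Hölder continuous with exponent $\alpha$. ▪

The proof in [4] takes the Hessian to be Lipschitz for every $p$. The following example shows that the quadratic rate can fail.

Let $2<p<3$, and take one new facility, unit weights, and six existing facilities at $(0,\pm1)$ and $(\pm1,\pm1)$. By symmetry $x^*=0$. No term vanishes there, and (2.2) gives $H(0)=aI$ with $a=(p-1)2^{1/p}$, so $x^*$ is strong.

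Symmetry also keeps the Newton iterates on the first coordinate axis if they start there. For small $s>0$, the function $F(s)=f(s,0)$ is $2(1+s^p)^{1/p}$ plus an even analytic function. Hence

$$F'(s)=as+2s^{p-1}+O(s^3),\qquad F''(s)=a+2(p-1)s^{p-2}+O(s^2),$$

and the next iterate is

$$s-\frac{F'(s)}{F''(s)}=\Big\{\frac{2(p-2)}{a}+o(1)\Big\}s^{p-1}.$$

The order of convergence is exactly $p-1<2$.

## 5. Unbounded Hessians.

For $p<2$, the Hessian (2.2) is unbounded near the coordinate axes even when the residual is large. The following lemma extends Lemma 4.3 to this situation. It does not use Theorem 4.1, and it is not needed if the $B_k$ are bounded.

**Lemma 5.1.** *If $1<p<2$, assumptions 1 to 4 of Theorem 4.1 hold, and there are finitely many reductions, then there are finitely many subspace steps.*

**Proof.** Suppose not. By Lemma 4.4(2), we may assume that $S$ and the tolerances are constant and that every iteration is a subspace step or a dropping step. The iterates lie in the compact set

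$$X=\{x\mid f(x)\le f(x^1),\ \ f_l(x)\ge\varepsilon\ \ \forall l\notin S\}.$$

Let $x^k\to\bar x$ along a subsequence $J$ of subspace steps, and put $\bar g=g(\bar x)$. Then $\zeta=Z^T\bar g\ne0$, by the test in step 2.

Let $t_i(x)$ be the components of the residuals that enter $H$, and let $a_i=Z^T\nabla t_i$. By (2.2),

$$B_k=R_k+\sum_i\omega_{ik}a_ia_i^T,\qquad c|t_i(x^k)|^{p-2}\le\omega_{ik}\le C|t_i(x^k)|^{p-2}, \tag{5.1}$$

where the $R_k$ are bounded. Put $z_k=B_k^{-1}\zeta$ and $\gamma_k=\zeta^Tz_k>0$.

*Part 1* [A bound for $z_k$.]

There is a constant $\Gamma$ such that

$$\|z_k\|\le\Gamma\gamma_k\qquad\forall k. \tag{5.2}$$

Otherwise a subsequence of $e_k=z_k/\|z_k\|$ tends to a unit vector $e$ with $\zeta^Te=0$. For each $i$ we have $(a_i^Te)(a_i^Te_k)=(1+o(1))(a_i^Te)^2$. Since $e^TB_ke\ge\Lambda$, equation (5.1) gives the contradiction

$$0=e^T\zeta/\|z_k\|=e^TB_ke_k=(1+o(1))\,e^TB_ke>0.$$

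*Part 2* [The gradients $g(x^k)$ converge.]

Consider a subspace step $x^{k+1}=x^k+\lambda_kh$ with $\|g-\bar g\|\le1/(2\Gamma)$. By (5.2), $-\bar g^Th=z_k^TZ^Tg\ge\gamma_k/2$. The Cauchy–Schwarz inequality for $B_k^{-1}$ gives $(\bar g^Th)^2\le\gamma_k|g^Th|$, and so $|\bar g^Th|\le2|g^Th|$. With (3.1), these bounds yield

$$\tfrac12\lambda_k\gamma_k\le\bar g^T(x^k-x^{k+1})\le\tfrac2\mu\{f(x^k)-f(x^{k+1})\}. \tag{5.3}$$

The function $\beta(x)=\varphi(x)-\varphi(\bar x)-\bar g^T(x-\bar x)$ is nonnegative. On $X$ its gradient $g-\bar g$ vanishes wherever $\beta$ does. By compactness, this gradient is uniformly small where $\beta$ is small. Hence, whenever $\beta(x^k)$ is small enough,

$$\beta(x^{k+1})\le\beta(x^k)+C\{f(x^k)-f(x^{k+1})\}.$$

For a subspace step this follows from (5.3), since $\varphi$ decreases. For a dropping step it follows from (4.3), since $\beta$ is Lipschitz.

The sum of the nonnegative quantities $\beta(x^k)$ and $C\{f(x^k)-f(\bar x)\}$ is therefore nonincreasing once it is small. It tends to zero along $J$, so it tends to zero. Thus $g(x^k)\to\bar g$.

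*Part 3* [The step sizes tend to zero along $J$.]

By Lemma 4.4(3), all late iterations are subspace steps. Hence $x^k-\bar x\in\mathit{Range}(Z)$ for large $k$, and by (5.3) $\bar g^Tx^k$ decreases to $\bar g^T\bar x$. Using (5.2),

$$\tfrac12\lambda_k\gamma_k\le\bar g^T(x^k-\bar x)=z_k^TB_kZ^T(x^k-\bar x)\le\Gamma\gamma_k\|B_kZ^T(x^k-\bar x)\|.$$

Along $J$ each product $\omega_{ik}\{t_i(x^k)-t_i(\bar x)\}$ tends to zero. Indeed, $\omega_{ik}$ is bounded if $t_i(\bar x)\ne0$, and otherwise the product is $O(|t_i(x^k)|^{p-1})$. By (5.1) the last norm tends to zero, and so $\lambda_k\to0$ along $J$.

*Part 4* [Such steps violate (3.2).]

For $t\ne0$, $\lambda>0$ and any $\Delta$,

$$\int_0^\lambda|t+s\Delta|^{p-2}ds\le C\lambda|t|^{p-2}.$$

This is immediate if $|\lambda\Delta|\le|t|/2$. Otherwise it holds because the mean of $|\cdot|^{p-2}$ over any interval of length $\ell$ is at most $C\ell^{p-2}$.

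The directions $h$ are bounded, so for large $k\in J$ the inactive terms stay above $\varepsilon/2$ throughout the step. Integrate (2.2) along the step and discard its negative term. The slope of $f$ then rises by at most

$$C\lambda_k\sum_i\omega_{ik}(a_i^TZ^Th)^2\le C\lambda_k\,h^TZB_kZ^Th=C\lambda_k|g^Th|,$$

where the inequality uses (5.1) and the eigenvalue bound $\Lambda$. But (3.2) requires a rise of at least $(1-\eta)|g^Th|>0$. This contradicts Part 3. ▪
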